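# Convergence of $Q$-$P$-Learning for Average Reward: A Short Proof Based on Products of Stochastic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Gosavi (2004) that $Q$-$P$-Learning finds an optimal policy for an average reward semi-Markov decision problem. Each simulated update multiplies the error in the $Q$-factors by a stochastic matrix and adds a term that does not depend on the iterate. Once every transition has been sampled often enough, the product of these matrices has a positive column, and so it shrinks the span of the error. The resulting pathwise inequality handles simulation noise, asynchronous updating, finite truncation and an inexact average reward together. No differential equation, Lyapunov function, boundedness theorem or result from stochastic approximation is used.

**Keywords:** reinforcement learning, average reward, policy iteration, stochastic matrices

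## 1. Introduction

In a semi-Markov decision problem (SMDP) under average reward, one looks for a policy that earns as much as possible per unit time. Policy iteration solves the problem when the transition probabilities are known. Gosavi (2004) proposed a model-free version, $Q$-$P$-Learning, in which each policy is evaluated along a simulated trajectory. His main result (his Theorem 3) is that the algorithm produces an optimal policy if some state can be reached from every state under every policy.

The original argument combines the ordinary differential equation (ODE) theorem of Kushner and Clark (1978), the asynchronous theory of Borkar (1998), the boundedness theorem of Tsitsiklis (1994) and a contraction in a weighted norm. Separate arguments then deal with truncating the evaluation and with estimating the average reward.

Later work offers other tools for the evaluation stage. These include ODE methods for SMDPs (Yu, Wan, & Sutton, 2025), nonexpansive stochastic approximation with Markovian noise (Blaser & Zhang, 2024) and Lyapunov functions for seminorms (Chen et al., 2025). Each compares the sampled update with its mean. The difference depends on the iterate, and much of the work goes into controlling it. Elementary treatments are available for discounted reward (see Regehr & Ayoub, 2021; Mitra, 2024), but they rely on the discount factor.

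We never replace the sampled update by its mean. Its linear part is already a stochastic matrix, and a crude lower bound on products of these matrices is enough. The only noise left is a fixed function of the current transition. Consequently, the proof needs nothing beyond basic facts about finite Markov chains and martingales.

Several ingredients are borrowed.

- Contraction of the span by a positive column goes back to Markov and Doeblin (see Seneta, 2006). Building such a column from many sparse averaging steps is the standard argument for consensus algorithms (Tsitsiklis, Bertsekas, & Athans, 1986; Moreau, 2004).
- The closest average reward work known to us is Chen, Chen, Si, and Wang (2026). Following Cavazos-Cadena (1998), they obtain a minorization from reachability and self-loops. They apply it to the expected Bellman operator of a modified $Q$-Learning algorithm, and then construct a seminorm and a Lyapunov function.
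- Our error recursion (7) is standard. Peng (2026) also retains its random matrices, and derives sharp rates for discounted reward by reversing time.
- Comparing noisy and noiseless iterations over blocks is a familiar device (see Kushner & Clark, 1978; Kar et al., 2026). So is treating Markovian noise with the Poisson equation (Benveniste, Métivier, & Priouret, 1990).

Our contribution is to apply the consensus argument to the simulated updates themselves, and to show that this gives the whole theorem.

Section 2 sets up the framework and treats exact policy iteration. Section 3 describes the algorithm. Section 4 states and proves the theorem, and Section 5 concludes. The appendices cover three variants and are not needed for the main proof.

## 2. The semi-Markov decision framework

Let $S$ be a finite set of states and $U(i)$ the finite set of actions in state $i$. Under action $a$, the system moves from $i$ to $j$ with probability $p(i,a,j)$, earns $r(i,a,j)$ and spends time $t(i,a,j)\ge0$. The expected reward and time are $\bar r(i,a)$ and $y(i,a)>0$. Policies are stationary and deterministic, and $K$ denotes their number. We work throughout under Gosavi's assumption.

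*Assumption A.* There is a state $s$ that is reached with positive probability from every state under every policy.

Let $S_0$ be the set of states that can be reached from $s$ by some sequence of actions. No action leads out of $S_0$. Each policy has a single recurrent class, which contains $s$ and lies in $S_0$.

### 2.1. *$Q$-factors*

Suppose that a finite stochastic matrix $M$ has a single recurrent class, with stationary distribution $\mu$. The left kernel of $I-M$ is spanned by $\mu$. Hence the Poisson equation

$$g-Mg=\varphi \tag{1}$$

has a solution whenever $\mu\varphi=0$, and the solution is unique up to an additive constant.

For a policy $\pi$, write $M_\pi$, $\mu_\pi$, $\bar r_\pi$ and $y_\pi$ for its transition matrix, stationary distribution, expected rewards and expected times. Its average reward is $\rho_\pi=\mu_\pi\bar r_\pi/\mu_\pi y_\pi$, and $\pi$ is *optimal* if it maximizes $\rho_\pi$. Let $R_\pi$ solve (1) with $M=M_\pi$, $\varphi=\bar r_\pi-\rho_\pi y_\pi$ and $R_\pi(s)=0$. Define

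$$Q_\pi(i,a)=\sum_j p(i,a,j)\,[\,r(i,a,j)-\rho_\pi t(i,a,j)+R_\pi(j)\,], \tag{2}$$

so that $Q_\pi(i,\pi(i))=R_\pi(i)$.

### 2.2. *Policy iteration with arbitrary ties*

Call $\pi'$ a *successor* of $\pi$ if $\pi'(i)$ maximizes $Q_\pi(i,\cdot)$ for every $i\in S_0$. The next result is classical (Howard, 1960; Puterman, 1994). We include a proof because a simulation gives us no control over how ties are broken.

**Theorem 1.** *If each of $\pi_1,\dots,\pi_K$ is a successor of the preceding policy in the sequence $\pi_0,\pi_1,\dots,\pi_K$, then $\pi_K$ is optimal.*

**Proof:** Restrict all vectors to $S_0$. For any policies $\pi$ and $\pi'$, put $g(i)=Q_\pi(i,\pi'(i))-R_\pi(i)$ and $u=R_{\pi'}-R_\pi$. By (2),

$$g=(\rho_{\pi'}-\rho_\pi)\,y_{\pi'}+u-M_{\pi'}u. \tag{3}$$

Multiplying by $\mu_{\pi'}$ shows that $\rho_{\pi'}-\rho_\pi$ has the sign of $\mu_{\pi'}g$.

Now let $\pi'$ be a successor of $\pi$. Then $g\ge0$, so $\rho_{\pi'}\ge\rho_\pi$. If equality holds, then $u=g+M_{\pi'}u\ge M_{\pi'}u$. The minimizers of $u$ then form a closed set for $M_{\pi'}$, which must contain $s$. Thus $u\ge u(s)=0$, and hence $u\ge g$. It follows that the pair $(\rho_\pi,\sum_{i\in S_0}R_\pi(i))$ increases strictly in lexicographic order unless $g=0$.

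With only $K$ policies, there cannot be $K$ consecutive strict increases. So $g=0$ at some step. At that step $Q_\pi(i,a)\le R_\pi(i)$ for all $i\in S_0$ and all $a$. Every competing policy therefore has $g\le0$, and $\pi$ is optimal. The later policies are optimal too, since the average reward never decreases. □

## 3. $Q$-$P$-Learning

The algorithm runs in phases $E=1,2,\dots$ and is shown in figure 1. Phase $E$ has three deterministic budgets: a run length $T_E$, a number of replications $h_E\ge1$ and a number of updates $m_E$. The $P$-factors of the original description only store the current policy, so we name that policy directly.

> **Step 1.** Choose any policy $\pi_1$ and set $E=1$.
>
> **Step 2.** Put $\pi=\pi_E$. Simulate $\pi$ for $T_E$ time units and divide the total reward by $T_E$. Let $\hat\rho$ be the mean of $h_E$ such replications.
>
> **Step 3.** Set $Q_0=0$ and start a new trajectory, drawing each action uniformly from those allowed. For $n=1,\dots,m_E$, if the $n$th transition is $Z_n=(i,a,j)$, set
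> $$Q_n(i,a)=(1-\beta_n)Q_{n-1}(i,a)+\beta_n\,[\,r(i,a,j)-\hat\rho\,t(i,a,j)+Q_{n-1}(j,\pi(j))\,]$$
> and leave the other $Q$-factors unchanged.
>
> **Step 4.** For each $i$, let $\pi_{E+1}(i)$ be any maximizer of $Q_{m_E}(i,\cdot)$. Increase $E$ by 1 and return to Step 2, unless the prescribed number of phases is complete.

*Figure 1.* The algorithm of Gosavi (2004).

*Comment 1.* The learning rates $\beta_n\ge0$ are deterministic, eventually nonincreasing, and satisfy

$$\sum_n\beta_n=\infty,\qquad \sum_n\beta_n^2<\infty. \tag{4}$$

Gosavi's choice is $\beta_n=1/n$. Monotonicity can be dropped if the chain $(Z_n)$ is aperiodic (Appendix A.1), but not in general. For example, if two states alternate and $\beta_n=0$ for even $n$, one of them is never updated.

*Comment 2.* Each simulation may start in any state. In Step 2, the reward of the transition in progress at time $T_E$ may be counted or omitted.

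*Comment 3.* The iterates need not be bounded. With one state, one action and $t=1$, we have $Q_n=(\rho_\pi-\hat\rho)(\beta_1+\dots+\beta_n)$. Moreover, the expected update commutes with adding a constant, so it is not a contraction in any norm. The contraction and boundedness steps of the original proof therefore require a normalization, and Gosavi notes that the $Q$-factors of $s$ may need to be fixed. Our proof applies to figure 1 as it stands, and also to the normalized version (Appendix A.2).

## 4. Convergence analysis

Step 4 sees only differences between $Q$-factors. We therefore measure errors by the span, $\operatorname{sp}(v)=\max v-\min v$. We write $\|\cdot\|$ for the maximum norm. Then $\operatorname{sp}(v)\le2\|v\|$, and a stochastic matrix does not increase $\|\cdot\|$.

The letters $c$ and $C$ denote positive constants that depend only on the SMDP and the learning rates, and they may change from line to line. Since there are finitely many policies, they can be chosen independently of the policy.

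We use the maximal form of the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967).

**Theorem 2.** *Let $D_n$ be martingale differences with $|D_n|\le b_n$, where the $b_n$ are constants and $0<\sum_n b_n^2<\infty$. For every $x>0$,*

$$\Pr\Big(\sup_l\Big|\sum_{n\le l}D_n\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_nb_n^2}\Big).$$

The following is Gosavi's theorem, with the budgets and the mode of convergence made explicit.

**Theorem 3.** *Under Assumption A, with learning rates as in Comment 1, $Q$-$P$-Learning finds an optimal policy in the following sense. There are constants $C,T_*$ and a sequence $\eta(m)\to0$ such that, with*

$$\delta_E=\eta(m_E)+\frac{C}{h_ET_E}\ \text{ if } T_E\ge T_*,\qquad \delta_E=1\ \text{ otherwise},$$

*these statements hold.*

*(a) For every $E$, the policy $\pi_{E+K}$ is optimal with probability at least $1-(\delta_E+\dots+\delta_{E+K-1})$.*

*(b) If $\sum_E\delta_E<\infty$, then with probability 1 the policy $\pi_E$ is optimal for all sufficiently large $E$.*

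*(c) If $\beta_n=1/n$, one can take $\eta(m)=C\exp(-c\sqrt m)$.*

*Remark 1.* By (a), fixed finite budgets give an exactly optimal policy with any prescribed confidence below 1, after any number of phases from $K$ onward. By (b) and (c), Gosavi's suggested settings $\beta_n=1/n$ and $m_E=1000+E^2$ give eventual optimality with probability 1, for instance when $T_E=E^2$.

*Remark 2.* A finite run cannot guarantee success. Take one state, two actions with different rewards, unit times and integer $T_E$. With positive probability, every phase tries only its current action. All $Q$-factors then remain 0, whichever action is better.

**Proof of Theorem 3:** Consider one phase, and condition on everything before it. Its policy $\pi$ is then fixed. We drop the index $E$ and regard the trajectory of Step 3 as continuing forever.

The sequence $(Z_n)$ is a Markov chain on the triples $z=(i,a,j)$ with $p(i,a,j)>0$. By Assumption A, its only recurrent class is the set $\mathcal Z$ of such triples with $i\in S_0$. Its stationary distribution $f$ is positive exactly on $\mathcal Z$, and has the form $f(i,a,j)=f(i,a)\,p(i,a,j)$.

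Fix $n_0\ge1$ such that, from $n_0$ onward, $\beta_n$ is nonincreasing and at most $1/2$. Put

$$\kappa=\tfrac12\min_{z\in\mathcal Z}f(z),\qquad \sigma_n=\sum_{q\le n}\beta_q,\qquad v_N=\sum_{n>N}\beta_n^2.$$

The irregularity of the sampling after iteration $N$ is measured by

$$\Delta_N=\max_z\ \sup_{N\le k<l}\ \Big|\sum_{k<n\le l}\beta_n\big(\mathbf 1\{Z_n=z\}-f(z)\big)\Big|. \tag{5}$$

Let $X$ be the set of pairs $(i,a)$ with $i\in S_0$, and let $d=|X|$. Let $e_n$ be the restriction of $Q_n-Q_\pi$ to $X$. The core of the proof is a deterministic statement.

**Claim 1.** *If $m\ge N\ge n_0$ and $\Delta_N+|\hat\rho-\rho_\pi|\le\varepsilon\le\kappa$, then*

$$\operatorname{sp}(e_m)\le C(1+\sigma_N)\exp\big(-c(\sigma_m-\sigma_N)\big)+C\varepsilon. \tag{6}$$

*The error recursion.* For $z=(i,a,j)\in\mathcal Z$, let $B(z)$ be the 0–1 stochastic matrix that overwrites coordinate $(i,a)$ of a vector with coordinate $(j,\pi(j))$ and leaves the others alone. Let $w(z)$ be the vector that vanishes except at $(i,a)$, where it equals

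$$r(i,a,j)-\hat\rho\,t(i,a,j)+R_\pi(j)-Q_\pi(i,a).$$

For $z\notin\mathcal Z$, put $B(z)=I$ and $w(z)=0$. Subtracting $Q_\pi$ from the update in Step 3 gives

$$e_n=A_ne_{n-1}+\beta_nw(Z_n),\qquad A_n=(1-\beta_n)I+\beta_nB(Z_n). \tag{7}$$

For $n\ge n_0$, the matrix $A_n$ is stochastic. By (2), coordinate $(i,a)$ of $\sum_zf(z)w(z)$ equals $f(i,a)\,y(i,a)\,(\rho_\pi-\hat\rho)$. Hence

$$\|w(z)\|\le C,\qquad \Big\|\sum_zf(z)w(z)\Big\|\le C\varepsilon. \tag{8}$$

Call an interval of iterations after $N$ a *round* if its learning rates sum to a number in $[1,2]$. Call $d$ consecutive rounds a *block*.

*A block contracts the span.* Let $(k,l]$ be a round. By (5), each $z\in\mathcal Z$ satisfies

$$\sum_{k<n\le l}\beta_n\mathbf 1\{Z_n=z\}\ge f(z)-\varepsilon\ge\kappa.$$

Since $1-\beta\ge4^{-\beta}$ on $[0,\frac12]$, we have $A_n\ge4^{-\beta_n}(I+\beta_nB(Z_n))$ entrywise. Multiply these inequalities, expand, and discard the nonnegative terms with two or more factors $B$. This gives

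$$A_l\cdots A_{k+1}\ \ge\ \frac1{16}\Big(I+\sum_{k<n\le l}\beta_nB(Z_n)\Big)\ \ge\ \frac{\kappa}{16}\,G,\qquad G=I+\sum_{z\in\mathcal Z}B(z).$$

The graph of the nonnegative integer matrix $G$ has a loop at every pair, and an edge from $(i,a)$ to $(j,\pi(j))$ whenever $p(i,a,j)>0$. By Assumption A, every pair has a path to $x^*=(s,\pi(s))$. A shortest such path can be padded with loops to length exactly $d$. Thus every entry in column $x^*$ of $G^d$ is at least 1.

It follows that the product $\Phi$ of the $A_n$ over a block is a stochastic matrix whose entries in column $x^*$ are all at least $\gamma=(\kappa/16)^d$. Each coordinate of $\Phi v$ is therefore $\gamma v(x^*)$ plus $1-\gamma$ times a weighted average of the coordinates of $v$. So

$$\operatorname{sp}(\Phi v)\le(1-\gamma)\operatorname{sp}(v). \tag{9}$$

*A block adds little noise.* Let $(k,l]$ be a block, and put $W_n=\sum_{k<q\le n}\beta_qw(Z_q)$ for $k\le n\le l$. Grouping the terms by the value of $Z_q$ and using (5) and (8), we get

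$$\|W_n\|\le2d\,\Big\|\sum_zf(z)w(z)\Big\|+\Delta_N\sum_z\|w(z)\|\le C\varepsilon.$$

Equation (7) can be rewritten as

$$e_n-W_n=A_n(e_{n-1}-W_{n-1})+(A_n-I)W_{n-1}.$$

The last term has norm at most $2\beta_n\|W_{n-1}\|$. Since $W_k=0$ and the $A_n$ are stochastic,

$$\|e_l-\Phi e_k\|\le\|W_l\|+2\sum_{k<n\le l}\beta_n\|W_{n-1}\|\le C\varepsilon.$$

Together with (9), this yields

$$\operatorname{sp}(e_l)\le(1-\gamma)\operatorname{sp}(e_k)+C\varepsilon. \tag{10}$$

*Iterating over blocks.* Working backward from $m$, cut consecutive blocks from $(N,m]$ until no more fit. The learning rates in the remaining interval $(N,k_0]$ sum to less than $2d$. The number of blocks is therefore $J\ge(\sigma_m-\sigma_N)/(2d)-1$. By (10),

$$\operatorname{sp}(e_m)\le(1-\gamma)^J\operatorname{sp}(e_{k_0})+C\varepsilon/\gamma. \tag{11}$$

Finally, (7) and (8) give $\|e_{n_0}\|\le C$, and $\|e_n\|\le\|e_{n-1}\|+C\beta_n$ for $n>n_0$. Hence $\|e_{k_0}\|\le C(1+\sigma_N)$, and Claim 1 follows.

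It remains to show that the hypothesis of Claim 1 is likely to hold. The iterates play no part in this.

**Claim 2.** *For $N\ge n_0$ and $x>0$, we have $\Pr(\Delta_N>x)\le C\exp(-cx^2/v_N)$.*

Fix $z$, and let $M$ be the transition matrix of $(Z_n)$. Solve (1) with $\varphi=\mathbf 1\{\cdot=z\}-f(z)$, and put $\psi=Mg$. Then

$$\varphi(Z_n)=D_n+\psi(Z_{n-1})-\psi(Z_n),\qquad D_n=g(Z_n)-\psi(Z_{n-1}),$$

where the $D_n$ are bounded martingale differences. For $N\le k<l$, summation by parts and monotonicity give

$$\Big|\sum_{k<n\le l}\beta_n\big(\psi(Z_{n-1})-\psi(Z_n)\big)\Big|\le2\|\psi\|\beta_{k+1}\le C\sqrt{v_N}.$$

If this bound is at most $x/2$, the supremum in (5) can exceed $x$ only when $\sup_l|\sum_{N<n\le l}\beta_nD_n|>x/4$. Theorem 2 and a union bound over $z$ then prove the claim. Otherwise $x^2/v_N$ is bounded by a constant, and the claim holds after enlarging $C$.

**Claim 3.** *For $x>0$ and $T\ge\max(1,C/x)$, we have $\Pr(|\hat\rho-\rho_\pi|>x)\le C/(x^2hT)$.*

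Consider one replication in Step 2, with states $i_0,i_1,\dots$, rewards $r_n$ and times $t_n$. By (2), the variables

$$\xi_n=r_n-\rho_\pi t_n+R_\pi(i_n)-R_\pi(i_{n-1})$$

are bounded martingale differences. Let $\nu$ be the first $n$ with $t_1+\dots+t_n\ge T$. The event $\{n\le\nu\}$ is determined before transition $n$, so

$$(\min y)\,\mathbb E\nu\le\mathbb E\sum_{n\le\nu}t_n\le T+\max t.$$

Thus $\sum_{n\le\nu}\xi_n$ has mean 0 and second moment at most $C\,\mathbb E\nu\le CT$, conditionally on the earlier replications.

By telescoping, the total reward of the replication differs from $\rho_\pi T+\sum_{n\le\nu}\xi_n$ by at most $C$. Averaging over the replications, $\hat\rho-\rho_\pi$ lies within $C/T$ of a variable with mean 0 and variance at most $C/(hT)$. Chebyshev's inequality proves the claim.

*Finite truncation and policy improvement.* Let $\theta$ be the smallest nonzero value of $|Q_\pi(i,a)-Q_\pi(i,b)|$ over all policies, all $i\in S_0$ and all $a,b\in U(i)$. Put $\theta=1$ if there is no such value. If $i\in S_0$ and $a$ maximizes $Q_m(i,\cdot)$, then for every $b$,

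$$Q_\pi(i,b)-Q_\pi(i,a)\le e_m(i,a)-e_m(i,b)\le\operatorname{sp}(e_m).$$

So Step 4 returns a successor of $\pi$ whenever $\operatorname{sp}(e_m)<\theta$.

Fix $\varepsilon\in(0,\kappa]$ so that the last term of (6) is below $\theta/2$. Let $N=N(m)$ be the largest integer with $\sigma_N\le\sigma_m/2$. By (4), $N\to\infty$ and $v_N\to0$ as $m\to\infty$. The first term of (6) is at most $C(1+\sigma_m)\exp(-c\sigma_m/2)$, which tends to 0. Choose $m_*$ so that, for all $m\ge m_*$, this term is below $\theta/2$ and $n_0\le N\le m$.

For $m\ge m_*$, the phase can fail to return a successor only if $\Delta_N>\varepsilon/2$ or $|\hat\rho-\rho_\pi|>\varepsilon/2$. Define

$$\eta(m)=C\exp(-c/v_{N(m)})\ \text{ for } m\ge m_*,\qquad \eta(m)=1\ \text{ for } m<m_*.$$

By Claims 2 and 3, with suitable constants and a suitable $T_*$, phase $E$ fails with probability at most $\delta_E$.

By Theorem 1, any $K$ consecutive phases without a failure end in an optimal policy. A union bound gives (a), and the Borel–Cantelli lemma gives (b).

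If $\beta_n=1/n$, then $v_N\le1/N$ and $1+\ln(N+1)\ge\sigma_{N+1}>\sigma_m/2\ge\frac12\ln m$. Hence $1/v_N\ge c\sqrt m$ for $m\ge m_*$. Enlarging $C$ to cover $m<m_*$ gives (c). □

## 5. Conclusions

The convergence of $Q$-$P$-Learning comes down to inequality (10): over one block, the span of the error shrinks by a fixed factor, up to a term proportional to the sampling error and the error in $\hat\rho$. The argument allows periodic chains, transient states, tied actions and unbounded iterates. Its constants are crude, since $\gamma$ is exponentially small in the number of state-action pairs. Finding an equally short proof with useful constants is a natural problem for further research.

## A. Appendices

### *A.1. Learning rates that are not monotone*

Suppose that $(Z_n)$ is aperiodic and that the rates satisfy only (4). Monotonicity was used only in Claim 2. In the notation of that claim, $\|M^q\varphi\|\le C\lambda^q$ for some $\lambda<1$. Put

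$$\psi_n=\sum_{q\ge1}\beta_{n+q}M^q\varphi,\qquad g_n=\beta_n\varphi+\psi_n.$$

Then $Mg_n=\psi_{n-1}$, and

$$\beta_n\varphi(Z_n)=[\,g_n(Z_n)-\psi_{n-1}(Z_{n-1})\,]+[\,\psi_{n-1}(Z_{n-1})-\psi_n(Z_n)\,].$$

The first bracket is a martingale difference bounded by $b_n=C\sum_{q\ge0}\lambda^q\beta_{n+q}$. The Cauchy–Schwarz inequality gives $\sum_{n>N}b_n^2\le Cv_N$. The second bracket telescopes, and $\|\psi_n\|\le C\sqrt{v_N}$ for $n\ge N$. Claim 2, and with it Theorem 3, follows as before.

### *A.2. Holding a $Q$-factor fixed*

Suppose that Step 3 keeps the $Q$-factor of $x^*=(s,\pi(s))$ at 0. Then (7) and (8) hold with $B(z)=I$ and $w(z)=0$ for transitions out of $x^*$. A shortest path to $x^*$ uses none of these transitions, so the proof is unchanged.

In this version $e_n(x^*)=0$, so $\|e_n\|\le\operatorname{sp}(e_n)$. Since $\Delta_N$ is nonincreasing, Claim 2 shows that $\Delta_N\to0$ with probability 1. If $\hat\rho=\rho_\pi$, letting $m\to\infty$ and then $N\to\infty$ in (6) gives $Q_m\to Q_\pi$ on $X$ with probability 1.

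### *A.3. Random rewards and transition times*

Suppose that, given the past and the transition $z$, the reward and the nonnegative time have a fixed joint law with means $r(z)$ and $t(z)$ and finite variances. Write $r_n$ and $t_n$ for the observed values. Three changes are needed.

1. Include the sums of $\beta_n(r_n-r(Z_n))$ and of $\beta_n(t_n-t(Z_n))$ in the maximum (5). The bound $\|W_n\|\le C\varepsilon$ then still holds, and so does (11). Kolmogorov's maximal inequality for martingales adds $Cv_N/x^2$ to the bound in Claim 2.

2. Let $k$ be the last index with $\sigma_k\le\sigma_N+2d$. In (11), use $\|e_{k_0}\|\le C+C\sum_{n\le k}\beta_n(1+|r_n|+t_n)$. This bound has mean at most $C(1+\sigma_N)$. By Markov's inequality, its product with $(1-\gamma)^J$ tends to 0 in probability when $N=N(m)$.

3. In Claim 3, obtain $\mathbb E\nu\le CT$ from the truncated times $\min(t_n,1)$. Then $\mathbb E(r_\nu^2+t_\nu^2)\le\mathbb E\sum_{n\le\nu}(r_n^2+t_n^2)\le CT$, which gives $\mathbb E(\hat\rho-\rho_\pi)^2\le C/T$.

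Parts (a) and (b) of Theorem 3 therefore hold with $C/T_E$ in place of $C/(h_ET_E)$, and with another sequence $\eta(m)\to0$.
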